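\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Singular Values of Gaussian Sketches by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerical rank of a large matrix $A$ can be estimated from a small Gaussian sketch $AX$. This is justified by a theorem of Meier and Nakatsukasa, which bounds $\sigma_i(AX)/\sigma_i(A)$ in expectation and with high probability. Its proof rests on Gordon's min--max comparison theorem and on Gaussian concentration of measure. We prove the theorem, with the same constants, using neither. An integration by parts in the Wishart eigenvalue density shows that the densities of the largest and smallest singular values of a Gaussian matrix satisfy the same differential inequality. Both expectation bounds then follow from Jensen's inequality, and both tail bounds from the sign of a Wronskian.
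\end{abstract}

\section{Introduction}
Most algorithms for low-rank approximation need to be told the rank, and finding it from a full SVD would defeat their purpose. Meier and Nakatsukasa~\cite{MN} estimate it from a random sketch instead. Their main result~\cite[Thm.~4]{MN} says that if $A$ is numerically of low rank and $X$ is Gaussian, then the leading singular values of $AX$ are within explicit factors of those of $A$.

Here we give a short and elementary proof of that result, which appears below as Theorem~\ref{thm:main}. The only fact we quote about random matrices is the textbook formula~\eqref{eq:wishart} for the joint density of the singular values. That formula is a change of variables and contains no estimate. The rest is the Courant--Fischer principle and calculus.

{\it Notation.} We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$. If $M$ is $p\times k$, then $\|M\|=\sigma_{\max}(M)=\sigma_1(M)$ and $\sigma_{\min}(M)=\sigma_{\min(p,k)}(M)$. Rows $j,\dots,l$ of $M$ form the matrix $M_{j:l}$, whose norm is zero if it is empty. All matrices are real, and a \emph{Gaussian matrix} has independent $\mathcal N(0,1)$ entries. The matrix $A$ is $m\times n$ and its sketch has $r$ columns, with $r\le n\le m$. We put $\sigma_{n+1}(A)=0$.

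\subsection{Where the difficulty lies}
The proof in~\cite{MN} has two parts. The first is a deterministic reduction to three Gaussian matrices. The second is the theorem of Gordon and Davidson--Szarek~\cite{Gordon,DS} that the singular values of a $p\times k$ Gaussian matrix lie in $[\sqrt p-\sqrt k,\sqrt p+\sqrt k]$, in expectation and up to Gaussian tails. Nearly all of the difficulty is in the second part, and it cannot be bypassed. Indeed, for $A=\operatorname{diag}(I_i,0)$ the lower bounds of Theorem~\ref{thm:main} \emph{are} the Gordon and Davidson--Szarek lower bounds for an $r\times i$ matrix. We therefore prove both parts, and the main simplification is in the second.

After reviewing earlier work in Section~\ref{sec:related}, we carry out the reduction in Section~\ref{sec:sketch} and prove the bounds for Gaussian matrices in Section~\ref{sec:gauss}.

\section{Related work}\label{sec:related}
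\subsection{Existing proofs}
Andoni and Nguyen~\cite{AN} showed that sketches retain the coarse structure of a spectrum. The reduction in~\cite[Lem.~2]{MN} splits the Gram matrix of the sketch, applies Weyl's inequality, and uses interlacing twice. Our Lemma~\ref{lem:det} keeps the three blocks chosen there, but reaches them by one application of Courant--Fischer. This is the standard argument behind Ostrowski's theorem, which Barzilai and Shamir~\cite{BS} use for a similar purpose, and we claim no novelty for it.

For the second part, the simplest proof we know with the required constants is the standard one~\cite[Thm.~II.13]{DS}. It has four ingredients:
\begin{enumerate}
\item the comparison theorems of Slepian and Gordon for Gaussian processes;
\item a comparison of the increments of two processes on a product of spheres;
\item the inequality $\E\|g_p\|-\E\|g_k\|\ge\sqrt p-\sqrt k$ for standard Gaussian vectors of dimensions $p\ge k$;
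\item Gaussian concentration for Lipschitz functions, with the sharp constant.
\end{enumerate}
None of these is used below. Covering arguments also avoid them, but lose constant factors. Webb and Lynch-Davies~\cite{WL} recently obtained the sharp leading terms for sub-Gaussian matrices by a longer resolvent barrier argument. In the Gaussian case their computer-assisted constants recover the upper tail bound needed here, but not the lower one.

\subsection{Related calculations in random matrix theory}
The work closest to ours in method is that of Edelman~\cite{Ed88,Ed91}. He writes the density of an extreme eigenvalue as an integral over the other eigenvalues, as we do. For the smallest eigenvalue he evaluates it by a differential equation in the square case and by a recursion in general. Chen and Dongarra~\cite{CD} estimate such integrals directly to bound condition numbers.

Integrating by parts against $1/(x-y_j)$ is the usual way to derive loop equations~\cite{Joh}, and linear differential equations are known for the mean density of all the eigenvalues~\cite{RF}. It is also classical that the mean characteristic polynomial of a Wishart matrix is a Laguerre polynomial; see for example~\cite{DE}. Our observation is that restricting this mean to the event that all eigenvalues lie on one side of $x$ turns Laguerre's equation into an inequality, and that this inequality alone yields all the bounds with their exact constants. We have not found this argument in the literature. The Wronskian step at its end is Sturm's comparison argument.

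\section{From the sketch to three Gaussian blocks: bounds on \boldmath$\sigma_i(AX)/\sigma_i(A)$}\label{sec:sketch}
Let $A=U\Sigma V^T$ be a thin SVD, so that $\Sigma$ and $V$ are $n\times n$. Fix $i\in\{1,\dots,r\}$ with $\sigma_i(A)>0$, and put $\rho=\sigma_{r+1}(A)/\sigma_i(A)$.

\begin{lemma}\label{lem:det}
For any $G\in\R^{n\times r}$, the matrix $Z=V^TG$ satisfies
\begin{equation}\label{eq:det}
\sigma_{\min}(Z_{1:i})\le\frac{\sigma_i(AG)}{\sigma_i(A)}\le\|Z_{i:r}\|+\rho\,\|Z_{r+1:n}\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $\sigma_i(AG)=\sigma_i(\Sigma Z)$. By Courant--Fischer, with $u$ ranging over unit vectors,
\[
\min_{u\in\operatorname{span}(e_1,\dots,e_i)}\|Z^T\Sigma u\|\le\sigma_i(\Sigma Z)\le\max_{u\in\operatorname{span}(e_i,\dots,e_n)}\|Z^T\Sigma u\|.
\]
On the left, $\Sigma u$ is supported on the coordinates $1,\dots,i$ and has norm at least $\sigma_i(A)$. On the right, its parts on the coordinates $i,\dots,r$ and $r+1,\dots,n$ have norms at most $\sigma_i(A)$ and $\sigma_{r+1}(A)$ respectively.
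\end{proof}

The three blocks in~\eqref{eq:det} are controlled by the next result, which we prove in Section~\ref{sec:gauss}.

\begin{theorem}[Gordon~\cite{Gordon}, Davidson and Szarek~\cite{DS}]\label{thm:gauss}
Let $\sigma$ be the largest or the smallest singular value of a $p\times k$ Gaussian matrix, where $p\ge k\ge1$. Put $a=\sqrt p-\sqrt k$ and $b=\sqrt p+\sqrt k$. Then $a\le\E\sigma\le b$, and for all $t\ge0$,
\[
\Prob\{\sigma\le a-t\}\le e^{-t^2/2},\qquad \Prob\{\sigma\ge b+t\}\le e^{-t^2/2}.
\]
\end{theorem}

The main theorem is now immediate.

\begin{theorem}[{Meier and Nakatsukasa~\cite[Thm.~4]{MN}}]\label{thm:main}
Let $A\in\R^{m\times n}$ with $m\ge n$, and let $X=G/\sqrt r$ with $G\in\R^{n\times r}$ Gaussian. Let $1\le i\le r$ with $\sigma_i(A)>0$, and let $\rho=\sigma_{r+1}(A)/\sigma_i(A)$. Then
\begin{equation}\label{eq:mean}
1-\sqrt{\frac ir}\le\E\,\frac{\sigma_i(AX)}{\sigma_i(A)}\le1+\sqrt{\frac{r-i+1}{r}}+\rho\left(1+\sqrt{\frac{n-r}{r}}\right).
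\end{equation}
Moreover, for every $t\ge0$, outside an event of probability at most $3e^{-t^2/2}$,
\begin{equation}\label{eq:tail}
1-\sqrt{\frac ir}-\frac t{\sqrt r}\le\frac{\sigma_i(AX)}{\sigma_i(A)}\le1+\sqrt{\frac{r-i+1}{r}}+\rho\left(1+\sqrt{\frac{n-r}{r}}\right)+\frac{t(1+\rho)}{\sqrt r}.
\end{equation}
\end{theorem}
\begin{proof}
The matrix $Z=V^TG$ is Gaussian, so the blocks in~\eqref{eq:det} are Gaussian matrices with $r$ columns and with $i$, $r-i+1$ and $n-r$ rows. Divide~\eqref{eq:det} by $\sqrt r$ and apply Theorem~\ref{thm:gauss} to each nonempty block or its transpose. Taking expectations gives~\eqref{eq:mean}. A union bound over one lower tail and two upper tails gives~\eqref{eq:tail}.
\end{proof}

The first two blocks share row $i$ and so are not independent, but no independence was used.

\section{One inequality for both extreme singular values: \boldmath$(sf')'\ge Wf$}\label{sec:gauss}
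We keep the notation of Theorem~\ref{thm:gauss} and put $d=p-k$. The squared singular values $x_1>\dots>x_k>0$ of a $p\times k$ Gaussian matrix have joint density proportional to
\begin{equation}\label{eq:wishart}
\prod_j w(x_j)\prod_{j<l}|x_j-x_l|,\qquad w(x)=x^{(d-1)/2}e^{-x/2};
\end{equation}
see~\cite[Cor.~3.2.19]{Muir}. The normalizing constant will not be needed. For $s>0$ define
\[
W(s)=\frac{(s^2-a^2)(s^2-b^2)}{s}=s^3-(2d+4k)s+\frac{d^2}{s}.
\]
This function is convex, and $W(s)\le0$ exactly when $a\le s\le b$.

\begin{lemma}\label{lem:ode}
The singular value $\sigma$ has a density $f\in C^2(0,\infty)$ that satisfies
\begin{equation}\label{eq:ode}
(sf')'\ge Wf.
\end{equation}
Moreover $Wf$ is integrable, and $sf$ and $sf'$ tend to zero as $s\to0$ and as $s\to\infty$.
\end{lemma}
\begin{proof}
In~\eqref{eq:wishart}, write $x$ for the variable corresponding to $\sigma^2$. Call the others $y_1,\dots,y_{k-1}$, starting from the neighbour of $x$. According as $\sigma$ is the largest or the smallest singular value, they range over
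\[
\Omega_x=\{x>y_1>\dots>y_{k-1}>0\}\qquad\text{or}\qquad\Omega_x=\{x<y_1<\dots<y_{k-1}\}.
\]
Let $q(y)=\prod_jw(y_j)\prod_{j<l}|y_j-y_l|$ and $D(x,y)=\pm\prod_j(x-y_j)$, with the sign that makes $D$ positive on $\Omega_x$. By~\eqref{eq:wishart}, there is a constant $C>0$ such that
\begin{equation}\label{eq:f}
f(s)=Cs^de^{-s^2/2}\psi(s^2),\qquad\psi(x)=\int_{\Omega_x}Dq\,dy.
\end{equation}
We claim that $\psi$ satisfies Laguerre's equation as an inequality:
\begin{equation}\label{eq:lag}
x\psi''+(d+1-x)\psi'+(k-1)\psi\ge0.
\end{equation}

If $k=1$, then $\psi=1$ and this is clear. Let $k\ge2$. Integrating out $y_2,\dots,y_{k-1}$ leaves an integral over $y_1\in(0,x)$ or $y_1\in(x,\infty)$ of a polynomial in $x$, whose coefficients are continuous integrable functions of $y_1\in(0,\infty)$. So Leibniz's rule applies. On the moving face $y_1=x$ we have $D=0$, and $D_x$ is positive in the first case and negative in the second. In both cases, therefore,
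\begin{equation}\label{eq:leib}
\psi'=\int_{\Omega_x}D_x\,q\,dy,\qquad\psi''=\int_{\Omega_x}D_{xx}\,q\,dy+B,\qquad B=\int_{y_1=x}|D_x|\,q\,dy_2\cdots dy_{k-1}\ge0.
\end{equation}
(For $k=2$ the face is a point, and the last integral is an evaluation.) In particular $\psi\in C^2(0,\infty)$, and $|\psi|$ and $|\psi'|$ are bounded by a polynomial in $x$.

Now put $R_j=1/(x-y_j)$ and $\partial_j=\partial/\partial y_j$. Then $\partial_jD=-R_jD$, which does not depend on $y_j$. Also
\[
D_x=D\sum_jR_j,\qquad D_{xx}=2D\sum_{j<l}R_jR_l,\qquad
\partial_j(y_jq)=q\bigg(\frac{d+1-y_j}{2}+\sum_{l\ne j}\frac{y_j}{y_j-y_l}\bigg).
\]
Since $y_jR_j=xR_j-1$ and $R_j-R_l=(y_j-y_l)R_jR_l$, we obtain
\begin{align*}
-2\sum_j\partial_j(y_jq\,\partial_jD)
&=qD\bigg(\sum_j(d+1-y_j)R_j+2\sum_{j<l}\frac{y_jR_j-y_lR_l}{y_j-y_l}\bigg)\\
&=q\big(xD_{xx}+(d+1-x)D_x+(k-1)D\big).
\end{align*}
Each term on the left is a polynomial times $\prod_lw(y_l)$ on $\Omega_x$, so it is integrable there. Integrate the $j$th term first in $y_j$. The factor $y_jq$ vanishes when $y_j$ reaches $0$ or another $y_l$, and it decays exponentially at infinity. Only the endpoint $y_1=x$ contributes. There $\partial_1D=-D_x$, so the contribution is $2xB$ in both cases. By~\eqref{eq:leib}, the left side of~\eqref{eq:lag} equals $2xB+xB\ge0$, which proves the claim.

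It remains to change variables. With $x=s^2$, differentiating~\eqref{eq:f} gives
\begin{align*}
sf'&=Cs^de^{-x/2}\big[2x\psi'+(d-x)\psi\big],\\
s(sf')'&=Cs^de^{-x/2}\big[4x\big(x\psi''+(d+1-x)\psi'\big)+\big((x-d)^2-2x\big)\psi\big].
\end{align*}
By~\eqref{eq:lag}, the second line is at least $\big((x-d)^2-4kx+2x\big)f=(sW+2x)f$, and~\eqref{eq:ode} follows. The integrability and the limits follow from~\eqref{eq:f}, the formula for $sf'$, and the polynomial bounds on $\psi$ and $\psi'$. This includes the case $d=0$, in which the terms $d^2/s$ and $d\,\psi$ are absent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Jensen's inequality and Lemma~\ref{lem:ode},
\[
W(\E\sigma)\le\int_0^\infty Wf\,ds\le\big[sf'\big]_0^\infty=0.
\]
Hence $a\le\E\sigma\le b$.

For the tails, take either $c=a$ and $I=(0,a]$, or $c=b$ and $I=[b,\infty)$. Put $\tau=|s-c|$ and $g(s)=e^{-\tau^2/2}$. On $I$ the factors $s^2-a^2$ and $s^2-b^2$ have the same sign. One has modulus $|s^2-c^2|\ge s\tau$, and the modulus of the other is larger by $b^2-a^2=4\sqrt{pk}\ge1$. Thus on $I$,
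\[
W\ge s\tau^2+\tau\ge s\tau^2-s-(s-c)=\frac{(sg')'}{g}.
\]
Together with~\eqref{eq:ode}, this shows that the Wronskian $Q=s(f'g-fg')=sg^2(f/g)'$ satisfies
\[
Q'=(sf')'g-f(sg')'\ge0\qquad\text{on }I.
\]
Since $Q$ tends to zero at $0$ and at $\infty$, we get $Q\ge0$ on $I$ when $c=a$, and $Q\le0$ on $I$ when $c=b$. In both cases $f/g$ is nonincreasing as $s\in I$ moves away from $c$. Setting $f=0$ on $(-\infty,0]$, we conclude that for all $u,t\ge0$,
\[
f(a-u-t)\le e^{-t^2/2}f(a-u),\qquad f(b+u+t)\le e^{-t^2/2}f(b+u).
\]
Integrating over $u\ge0$ gives the two tail bounds.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}
In the comparison approach the smallest singular value is harder than the largest, because it is a min--max rather than a maximum. Here the two differ only in the side of $x$ on which the other eigenvalues lie, and the boundary term $B$ has the same sign on either side. The numbers $\sqrt p\pm\sqrt k$ appear as the zeros of $sW(s)$.

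The price is generality. Gaussian comparison and concentration apply to arbitrary subsets of the sphere, whereas our argument needs the density~\eqref{eq:wishart}. Theorem~\ref{thm:main} does not call for that generality, since Lemma~\ref{lem:det} removes $A$ before any probability is used. It would be interesting to carry out the same calculation for sketches with random orthonormal columns, where the Jacobi density replaces~\eqref{eq:wishart}.

\end{document}
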